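# A Short Proof of the Grötschel–Stephan Facet Characterization for the Hop Constrained Chain Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The hop constrained chain polytope is the convex hull of the incidence vectors of the $(s,t)$-chains with at most $k$ arcs. For complete digraphs with loops and $k\ge4$, Grötschel and Stephan classified two families of nontrivial facets: those of the dominant given by $0/1$-inequalities, and those of the polytope given by $0/\pm1$-inequalities with right hand side zero and zero coefficients on the arcs entering $t$. We prove both classifications directly, using one distance label per node. The proof needs no extended formulation, dimension formula, lifting theorem, or rank computation. A separate short argument proves their facet theorem for shifting inequalities.

## 1 Introduction

Let $I$ be a nonempty finite set of *internal nodes*, and let $D=(V,A)$ be the digraph with
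$$V=I\cup\{s,t\},\qquad A=(\{s\}\times I)\cup(I\times I)\cup(I\times\{t\}).$$
A *chain* is a sequence of nodes in which each consecutive pair is an arc. Nodes and arcs may be repeated. A chain without repeated nodes is a *path*. An $(s,t)$-chain is *feasible* if it has at most $k$ arcs. The incidence vector $\chi^C$ counts how often $C$ uses each arc, and we write $c(C):=c^T\chi^C$ for $c\in\mathbb R^A$.

The *hop constrained chain polytope* $\mathcal C^{\le k}$ is the convex hull of the incidence vectors of the feasible chains. Its *dominant* is $\operatorname{dmt}(\mathcal C^{\le k}):=\mathcal C^{\le k}+\mathbb R^A_+$. The feasible paths give the *path polytope* $\mathcal P^{\le k}$ in the same way. A facet is *nontrivial* if no constraint $x_a\ge0$ defines it.

We write $x(U:W)$ for the sum of $x$ over the arcs from $U$ to $W$. Three classes of inequalities occur in the classification. The *cut inequalities* are
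$$x(S:V\setminus S)\ge1,\qquad s\in S\subseteq V\setminus\{t\}.\tag{1}$$
The *1-jump inequalities* are
$$\sum_{p=0}^{k-1}\ \sum_{q=p+2}^{k+1}x(S_p:S_q)\ge1,\tag{2}$$
where $S_0=\{s\}$, $S_{k+1}=\{t\}$, and $S_1,\dots,S_k$ partition $I$ into nonempty sets. The third class is
$$\sum_{p=0}^{k-3}\ \sum_{q=p+2}^{k-1}x(S_p:S_q)-x(S_{k-1}:S_1\cup S_2)\ge0,\tag{3}$$
where $S_0=\{s\}$, the sets $S_1,\dots,S_{k-1}$ partition $I$, and only $S_1$ may be empty. The cases $S_1\ne\emptyset$ and $S_1=\emptyset$ are inequalities (14) and (15) of [4], respectively.

Jump inequalities go back to Dahl [1]. Dahl and Gouveia [3] extended them to $r$-jump inequalities and gave strengthened versions. Dahl, Foldnes, and Gouveia [2] proved that $r$-jump inequalities define facets of the dominant. Our subject is the following result of Grötschel and Stephan [4, Theorems 3.2 and 3.3].

(i) For $k\ge3$, the $0/1$-inequalities defining nontrivial facets of $\operatorname{dmt}(\mathcal C^{\le k})$ are exactly (1) and (2).

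(ii) Call an inequality $\tau^Tx\ge0$ *$t$-rooted* if $\tau_{vt}=0$ for all $v\in I$. For $k\ge4$, the $t$-rooted $0/\pm1$-inequalities $\tau^Tx\ge0$ defining nontrivial facets of $\mathcal C^{\le k}$ are exactly (3).

The proof in [4] projects a dynamic programming formulation, uses dimension formulas derived from [6], and establishes a node cloning theorem in the manner of [5]. It obtains the facet property of (3) from a theorem on *shifting inequalities*, which it proves by constructing independent incidence vectors.

Our proof labels each node by the least number of arcs needed to reach it at weight zero. These labels give a listed inequality that dominates the given one. Conversely, a few tight chains show that each listed inequality is a facet, for classes $S_p$ of all admissible sizes at once. The shifting theorem is then no longer needed for (i) and (ii). We also reprove it, by showing that a function of one integer variable is affine.

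Several ingredients are borrowed. Lemma 2.1 is the easy direction of the projection in [4], and our labels condense the Moore–Bellman–Ford table used there. In the proof of Lemma 3.1, the chains in Step 3 and the arc in Step 4 come from [4]. The periodic construction in Theorem 3.1(b) develops a cyclic indexing from the same paper. Distance layers are a standard tool for jump inequalities. Normalizing coefficients on a tree is also standard, see [5, 6].

Section 2 collects the elementary tools. Section 3.1 treats shifting inequalities. Section 3.2 proves (i) and (ii) and can be read immediately after Section 2. Section 4 contains final comments.

## 2 Preliminary results

A feasible chain is *tight* for a valid inequality $\sigma^Tx\ge r$ if its *slack* $\sigma(C)-r$ is zero. We use the usual facet criterion. Suppose the inequality defines a nonempty proper face $F$ of a polyhedron $P$. Then $F$ is a facet if every affine function $c^Tx-c_0$ that vanishes on $F$ agrees on $P$ with a multiple of $\sigma^Tx-r$.

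For $y\in\mathbb R^V$, the substitution
$$c_{uv}\mapsto c_{uv}+y_u-y_v,\qquad c_0\mapsto c_0+y_s-y_t\tag{4}$$
preserves $c(C)-c_0$ for all $(s,t)$-chains $C$. It allows us to make $c$ zero on the arcs of any given tree.

**Lemma 2.1** (cf. [4]). *Let $k\ge3$ and $r\in\mathbb R$. Give each $v\in I$ a row of numbers $\pi_{v1}\ge\dots\ge\pi_{v,k-1}$, and for $u,v\in I$ put*
$$\sigma_{sv}:=\pi_{v1},\qquad \sigma_{uv}:=\max_{1\le\ell\le k-2}(\pi_{v,\ell+1}-\pi_{u\ell}),\qquad \sigma_{vt}:=r-\pi_{v,k-1}.\tag{5}$$
*Then every feasible chain $C=(s,v_1,\dots,v_h,t)$ satisfies*
$$\sigma(C)-r\ge\pi_{v_h,h}-\pi_{v_h,k-1}\ge0.$$

*Proof.* Bound the coefficient of $(v_\ell,v_{\ell+1})$ from below by $\pi_{v_{\ell+1},\ell+1}-\pi_{v_\ell,\ell}$. The sum telescopes. $\square$

The slack in Lemma 2.1 does not depend on $r$, and it is unchanged when a constant is added to a row.

**Lemma 2.2.** *Let $k\ge3$, and let $\tau^Tx\ge\tau_0$ define a nontrivial facet $F$ of $\mathcal C^{\le k}$ or of its dominant. Then no coordinate vanishes identically on $F$. If $\sigma\le\tau$ and $\sigma^Tx\ge\tau_0$ is valid, then $\sigma=\tau$.*

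*Proof.* Every arc $a$ lies on a feasible chain, so $x_a=0$ defines a proper face. If this face contained $F$, it would equal $F$, and $F$ would be trivial. For the second claim, each $x\in F$ satisfies $(\tau-\sigma)^Tx\le0$. Hence $\sigma_a<\tau_a$ would force $x_a=0$ on $F$. $\square$

## 3 Main results

### 3.1 Shifting inequalities

Let $k\ge4$. A *staircase* is a function $f:\mathbb Z\to\mathbb Z$ whose increments $f(z)-f(z-1)$ lie in $\{0,1\}$. Take integers $N\ge r\ge1$ and a staircase with $f(z)=0$ exactly for $z\le0$ and $f(z)=r$ exactly for $z\ge N$. Put $m:=N+k-1$, and partition $I$ into nonempty sets $S_1,\dots,S_m$. The array
$$\pi_{v\ell}:=f(p-\ell)\qquad(v\in S_p,\ 1\le\ell\le k-1)\tag{6}$$
is a *shifting vector*. Let $\sigma$ be given by (5), and put $\sigma_a^+:=\max\{\sigma_a,0\}$. The *shifting inequality* is $(\sigma^+)^Tx\ge r$.

The case $N=r$ gives the $r$-jump inequalities, and larger $N$ widens the constant diagonals of the array. The formal definition of shifting vectors was missing from the copy of [4] available to us. Definition (6) follows the description and the proof given there, and allows arbitrary widths. Theorem 3.1 refers to this definition.

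Subtract from each row of a shifting vector its last entry, and let $R$ be the resulting set of rows. Take any array, on any set of internal nodes, whose set of rows is $R$ or $R\setminus\{0\}$. Formula (5) with $r=0$ then gives a *difference shifting inequality*. All these inequalities are valid by Lemma 2.1.

**Theorem 3.1** (cf. [4, Theorem 3.1]). *Let $k\ge4$.*

*(a) Every shifting inequality defines a facet of $\operatorname{dmt}(\mathcal C^{\le k})$.*

*(b) Every difference shifting inequality defines a facet of $\mathcal C^{\le k}$.*

*(c) For a shifting vector with $|S_p|\ge2$ for $p=1,\dots,m$, the inequality $\sigma^Tx\ge r$ defines a facet of $\mathcal P^{\le k}$.*

All three parts follow from one calculation, which we carry out in two settings at once.

- In the *finite setting*, $\pi$ is a shifting vector, $S_0=\{s\}$, and $S_{m+1}=\{t\}$.
- In the *infinite setting*, $I=\mathbb Z$, $S_p=\{p\}$ for all $p$, $f$ is any staircase, and $r=0$. Again $\pi$ and $\sigma$ are given by (6) and (5).

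**Lemma 3.1.** *In either setting, suppose that $c(C)=c_0$ for all chains tight for $\sigma^Tx\ge r$. Then there is a $\lambda$ such that $c(C)-c_0=\lambda(\sigma(C)-r)$ for all $(s,t)$-chains $C$.*

*Proof.* Call an arc from $S_p$ to $S_{p+1}$ *rising*. Rising arcs have $\sigma$-coefficient zero. Let $\langle a,b\rangle$ denote a nonempty sequence consisting of one node from each internal class $S_p$ with $a\le p\le b$, in increasing order of $p$. The arc from $s$ to its first node has coefficient $f(a-1)$, and the arc from its last node to $t$ has coefficient $r-f(b-k+1)$. In the finite setting this also holds for $a<1$ or $b>m$, because $f$ is constant at both ends. Hence all paths of the form
$$L_a:=(s,\langle a,a+k-2\rangle,t)$$
are tight.

*Step 1: rising arcs.* Fix a node $w_p$ in each class $S_p$. The arcs $(w_{p-1},v)$ with $v\in S_p$ form a tree, so by (4) we may assume that $c$ vanishes on them. Let $(u,v)$ be any other rising arc, with $u\in S_p$. Since $k\ge4$, some $L_{p-1}$ contains $(w_{p-1},u,v)$. Replacing $u$ by $w_p$ shows that $c_{uv}=0$.

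*Step 2: arcs at $s$ and $t$.* For an internal node $v\in S_p$, take an $L_p$ starting with $(s,v)$. It stays tight if $v$ is replaced by another node of $S_p$. If $S_{p+1}$ is internal and $f(p-1)=f(p)$, it also stays tight if $v$ is deleted. These operations change only the first arc and rising arcs. Since $f$ is monotone, $c_{sv}$ therefore depends only on $\sigma_{sv}=f(p-1)$. So there is a function $\gamma$ on the range of $f$ with
$$c_{sv}=\gamma(\sigma_{sv}),\qquad c_{vt}=c_0-\gamma(r-\sigma_{vt}).$$
The second equation follows from an $L_{p-k+2}$ ending with $(v,t)$.

*Step 3: internal arcs.* Let $u\in S_p$ and $v\in S_q$ be internal. Put $\alpha_\ell:=f(p-\ell)$ and $\beta_\ell:=f(q-\ell-1)$, so that $\sigma_{uv}=\max_{1\le\ell\le k-2}(\beta_\ell-\alpha_\ell)$. Consider a chain
$$(s,\langle p-\ell+1,p\rangle,\langle q,q+k-2-\ell\rangle,t)\tag{7}$$
whose two segments are joined by $(u,v)$. It is feasible and has $\sigma$-weight $\alpha_\ell+\sigma_{uv}+r-\beta_\ell$. It is thus tight if $\ell$ attains the maximum, and Steps 1 and 2 give
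$$c_{uv}=\gamma(\beta_\ell)-\gamma(\alpha_\ell)\quad\text{for every maximizing }\ell.\tag{8}$$

*Step 4: $\gamma$ is affine.* Let $j-1,j,j+1$ be values of $f$, and write $f^{-1}(j)=\{a,\dots,b-1\}$. Put
$$e:=\min\{b-a,k-3\},\qquad p:=a+e,\qquad q:=b+2.$$
In the finite setting $1\le p<q\le N+2\le m$, so both classes are internal. We have
$$(\alpha_1,\beta_1)=(j,j+1),\qquad(\alpha_{e+1},\beta_{e+1})=(j-1,j).$$
Both $\ell=1$ and $\ell=e+1$ are maximizing. Indeed, if $e=b-a$, then $\alpha_\ell$ and $\beta_\ell$ are values of $f$ at consecutive integers, so $\beta_\ell-\alpha_\ell\le1$ for all $\ell$. If $e=k-3$, then $\alpha_\ell=\beta_\ell=j$ for all other $\ell$. Now (8) yields
$$\gamma(j+1)-\gamma(j)=\gamma(j)-\gamma(j-1).$$

Thus $\gamma(j)=\lambda j+\mu$ for some $\lambda,\mu$. For $u,v\in I$ we obtain
$$c_{sv}=\lambda\sigma_{sv}+\mu,\qquad c_{uv}=\lambda\sigma_{uv},\qquad c_{vt}=\lambda\sigma_{vt}+c_0-\lambda r-\mu.\tag{9}$$
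Summing along $C$ proves the lemma. $\square$

*Proof of Theorem 3.1.* In (a) and (c), the paths $L_a$ are tight, while $(s,v,t)$ has slack $1$ for $v\in S_2$. So both faces are nonempty and proper.

(a) Let $c^Tx=c_0$ hold on the face. If $\sigma_a\le0$, we can increase $x_a$ within the face, so $c_a=0$. This gives the conclusion of Step 1 without using (4). Now apply Steps 2–4, restricting Step 3 to arcs with $\sigma_{uv}>0$. The chains used have no arc with negative $\sigma$-coefficient, so they are tight for $\sigma^+$. Hence (9) holds for the arcs at $s$ and $t$ and for the positive internal arcs. The rising arcs at $s$ and $t$ give $\mu=0$ and $c_0=\lambda r$. Therefore $(c,c_0)=\lambda(\sigma^+,r)$.

(b) Up to an additive constant, a row of (6) is the same as a *block* of $k-2$ consecutive increments of $f$. The set $R$ corresponds to the set of all blocks of $f$.

Write down the increments at $1,\dots,N$, append $k-2$ zeros, and repeat this word periodically in both directions. The new sequence has the same set of blocks. If the zero row is to be omitted, also shorten every run of more than $k-3$ zeros to length $k-3$. This removes the zero block. It leaves the set of other blocks unchanged, since a nonzero block has at most $k-3$ zeros and cannot contain ones on both sides of such a run.

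Use a staircase with these periodic increments in the infinite setting. Up to constants, its rows are exactly those of the given array, and each occurs infinitely often. Hence there is a surjection $\psi:\mathbb Z\to I$ that preserves rows up to constants. Extend $\psi$ by fixing $s$ and $t$. It maps the feasible chains of the infinite digraph onto those of $D$ and preserves slack.

Let $c^Tx=c_0$ hold on the given face. Lemma 3.1, applied to the coefficients $c_{\psi(u)\psi(v)}$, shows that $c(C)-c_0$ is a fixed multiple of the slack for all feasible chains $C$ of $D$. The face contains the image of $L_1$. It is proper because $(s,v,t)$ is not tight when the row of $v$ is nonzero. So it is a facet.

(c) Each segment of (7) visits each class at most once. As every internal class has at least two nodes, (7) can be chosen to be a path whenever $u\ne v$. All other chains in the proof of Lemma 3.1 are paths, and Step 4 uses no loop. So any equation holding on the tight paths satisfies (9), after a substitution (4), on all arcs other than loops. Summing along paths verifies the facet criterion. $\square$

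### 3.2 Facets given by 0/1- and 0/±1-inequalities

**Theorem 3.2** ([4]). *Let $k\ge3$. An inequality $\tau^Tx\ge\tau_0$ with $\tau\in\{0,1\}^A$ defines a nontrivial facet of $\operatorname{dmt}(\mathcal C^{\le k})$ if and only if it has the form (1) or (2). The facet determines the set $S$ or the partition, respectively.*

*Proof.* Let $d(v)\in\mathbb Z_+\cup\{\infty\}$ be the distance from $s$ to $v$ in the subgraph of arcs with $\tau_a=0$.

*Sufficiency.* Cut inequalities are valid. So is (2), since an $(s,t)$-chain avoiding its support advances by at most one class per arc.

In both cases every arc $(u,v)$ of the support lies on a tight chain. For (1), take $(s,u,v,t)$, omitting a repeated $s$ or $t$. For (2), with $u\in S_p$ and $v\in S_q$, advance one class at a time from $s$ to $u$ and from $v$ to $t$. This uses $p+1+(k+1-q)\le k$ arcs.

Let $c^Tx=c_0$ hold on the face. Coordinates outside the support can be increased freely, so $c$ vanishes there. The tight chains then give $c_a=c_0$ on the support. Thus $(c,c_0)=c_0(\tau,1)$, and the face is a nontrivial facet that determines $\tau$. In turn, $S=\{v:d(v)<\infty\}$ in (1), and $S_p=\{v:d(v)=p\}$ in (2).

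*Necessity.* The number $\tau_0$ is the least weight of a feasible chain, so $\tau_0\in\{0,1,2\}$. If $\tau_0=0$, Lemma 2.2 with $\sigma=0$ gives $\tau=0$, which is impossible. If $\tau_0=2$, all arcs at $s$ and $t$ have coefficient $1$. The facet then lies in the two distinct cut facets given by $\{s\}$ and $V\setminus\{t\}$, which is also impossible. Hence $\tau_0=1$ and $d(t)>k$.

If $d(t)=\infty$, take (1) with $S:=\{v:d(v)<\infty\}$. Otherwise take (2) with
$$S_p:=\{v\in I:\min\{d(v),k\}=p\},\qquad p=1,\dots,k.$$
These sets are nonempty since $k<d(t)<\infty$. In either case, every arc $(u,v)$ in the support of the chosen inequality has $d(v)>d(u)+1$, and therefore $\tau_{uv}=1$. By Lemma 2.2, the chosen inequality is the given one. $\square$

**Theorem 3.3** ([4]). *Let $k\ge4$. A $t$-rooted inequality $\tau^Tx\ge0$ with $\tau\in\{-1,0,1\}^A$ defines a nontrivial facet of $\mathcal C^{\le k}$ if and only if it has the form (3). The facet determines the partition.*

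*Proof.* A *prefix* is a feasible chain with its last arc removed. For a $t$-rooted inequality, the tight chains correspond to the prefixes of weight zero, which we call *zero prefixes*.

Let $S_1,\dots,S_{k-1}$ partition $I$, with empty classes allowed for the moment, and let $\sigma$ be the coefficient vector of (3). For $v\in S_p$, put $\pi_{v\ell}:=1$ if $\ell<p$, and $\pi_{v\ell}:=0$ otherwise. Then (5) with $r=0$ gives $\sigma$. Indeed, the maximum for an arc from $S_p$ to $S_q$ is $1$ exactly when $q\ge p+2$, and it is $-1$ exactly when $p=k-1$ and $q\le2$. By Lemma 2.1, $\sigma^Tx\ge0$ is valid, and each of its zero prefixes ending in $S_p$ has at least $p$ arcs.

*Necessity.* By Lemma 2.2, each arc $(v,t)$ lies on a tight chain. Hence each $v\in I$ is the end of a zero prefix for $\tau$. Put $v$ into $S_p$ if the shortest such prefix has $p$ arcs. Let $\sigma$ belong to this partition. We claim that $\sigma\le\tau$. Both vanish on the arcs entering $t$, so consider $u\in S_p$ and $v\in S_q$.

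- Let $0\le p\le k-2$. Append $(u,v)$ to a shortest zero prefix ending at $u$, or to the chain $(s)$ if $p=0$. The result is a prefix of weight $\tau_{uv}$. Hence $\tau_{uv}\ge0$, with equality only if $q\le p+1$.
- Let $p=k-1$ and $\tau_{uv}=-1$. The prefix $(s,u,v)$ has weight at most zero, hence exactly zero. So $q\le2$.

This proves the claim, and Lemma 2.2 gives $\tau=\sigma$.

It remains to exclude empty classes. If $\tau\ge0$, Lemma 2.2 would give $\tau=0$. So $\tau$ has a negative entry, and $S_{k-1}\ne\emptyset$. Suppose that $S_j=\emptyset$ with $2\le j\le k-2$, and let $U:=S_{j+1}\cup\dots\cup S_{k-1}$. Every arc entering $U$ has coefficient $1$, and every negative arc leaves $U$. A prefix ending in $U$ enters $U$ more often than it leaves, so its weight is positive. This contradicts the existence of a zero prefix ending in $S_{k-1}$.

*Sufficiency.* Let $S_2,\dots,S_{k-1}$ be nonempty. We use two kinds of chains, with weights taken with respect to $\sigma$.

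- For $u\in S_p$, let $P_u$ be the following chain from $s$ to $u$. It is $(s)$ if $p=0$ and $(s,u)$ if $p=1$. If $p\ge2$, it goes from $s$ to $S_{k-1}$ and then through $S_2,\dots,S_p$. It has $p$ arcs and weight $0$.
- For $v\in S_q$ with $q\ge2$, let $Q_v$ advance from $v$ one class at a time to $S_{k-1}$ and then take a negative arc. It has $k-q$ arcs and weight $-1$.

Let $c^Tx=c_0$ hold on the face. Applying (4) with $y_s=-c_0$, $y_t=0$, and $y_v=-c_{vt}$ for $v\in I$, we may assume that $c_0=0$ and all $c_{vt}=0$. Then $c$ vanishes on every zero prefix. Fix $w\in S_2$ and put $\lambda:=c_{sw}$. We show that $c_{uv}=\lambda\sigma_{uv}$ for every arc with $u\in S_p$ and $v\in S_q$.

1. Let $\sigma_{uv}=0$ and $p\le k-2$. Both $P_u$ and its extension by $(u,v)$ have $c$-weight zero, so $c_{uv}=0$.
2. Let $\sigma_{uv}=-1$. Since $2<k-1$, we can choose $Q_w$ to end with $(u,v)$. The arc $(s,w)$ followed by $Q_w$ is a zero prefix, so case 1 gives $c_{uv}=-\lambda$. Consequently every chain $Q_v$ has $c$-weight $-\lambda$.
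3. Let $\sigma_{uv}=1$, that is, $q\ge p+2$. Joining $P_u$, $(u,v)$, and $Q_v$ gives a zero prefix with $p+1+k-q\le k-1$ arcs. So $c_{uv}=\lambda$.
4. Let $\sigma_{uv}=0$ and $p=k-1$, so that $q\ge3$. Then $(s,u,v)$ followed by $Q_v$ is a zero prefix with $2+k-q\le k-1$ arcs. Since $c_{su}=\lambda$ by case 3, we get $c_{uv}=0$.

Thus $c=\lambda\sigma$. The chain $(s,w,t)$ is not tight, so the face is a facet. It is nontrivial because the zero prefixes above, including the $P_u$ with $u\in I$, cover all arcs when extended to $t$. Finally, $v\in S_p$ exactly when the shortest zero prefix ending at $v$ has $p$ arcs. So the facet determines the partition. $\square$

## 4 Concluding remarks

In [4], the facets of Theorems 3.2 and 3.3 are indexed by binary arrays whose rows record the class of each node. Our uniqueness statements are therefore the one-to-one correspondences asserted there.

The right hand side zero in Theorem 3.3 is also the form assumed in the proof in [4], and it cannot be dropped. For $I=\{v\}$, the polytope is the segment $0\le x_{vv}\le k-2$. The inequality $-x_{vv}\ge2-k$ has coefficient zero on $(v,t)$ and defines a nontrivial facet that is not of the form (3). We do not classify the facets with other right hand sides.
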